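# RIGIDITY OF THE PROBABILITY INTEGRAL TRANSFORM FOR MULTIVARIATE M-QUANTILES

Claude

*Autonomous unpublished manuscript*

On the line, the law of $F_P(X)$ is the same for all continuous distributions $P$ of $X$. We show that the opposite holds for the spatial distribution function in dimension $d\ge2$. If $P$ is not concentrated on a line and has a finite moment of order $1/2$, then the law of $F_P(X)$ determines $P$ up to location and scale, among all probability measures. The same is true for the M-distribution function of every strictly convex norm, and in this class the exponent $1/2$ cannot be lowered. For an arbitrary norm, and absolutely continuous laws with full support under the same moment condition, we find exactly what the law of $F_P(X)$ leaves undetermined. We also show that a square integrable kernel has distribution-free ranks only if it is constant or comes from a linear order. As an application, the spatial ranks of a noncollinear sample determine it up to a shift and a scale factor, and a convex program recovers it.

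*AMS subject classifications.* Primary 62H05; secondary 62G30, 62E10, 52A21.

*Key words and phrases.* Spatial ranks, M-quantiles, probability integral transform, copula, maximal invariant, convergence of types.

**1. Introduction.** Much of classical nonparametric statistics rests on one fact: if $X$ has a continuous distribution function $F_P$, then $F_P(X)$ is uniform. Because of it, ranks are distribution-free and quantile intervals have a known probability content. We ask what becomes of this fact when $F_P$ is a multivariate distribution function defined by convex minimization. Three lines of earlier work bear on the question.

1. Chaudhuri (1996) and Koltchinskii (1997) ([K]) developed spatial quantiles, and [K] placed them in a general theory of M-distribution and M-quantile functions. The values of the empirical spatial distribution function at the observations are the spatial ranks of Möttönen and Oja (1995). This function converges uniformly at rate $n^{-1/2}$, even with a dimension-free constant [Gnettner, Yeon and Kokoszka (2026)].

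2. The spatial distribution function determines $P$ ([K], Corollary 2.9), and Konen (2022) gave an inversion formula. González-Sanz and Konen (2026) proved that the spatial depth $1-|F_P|$ also determines $P$. These results start from a function on the whole space, so it is known which point receives which value.

3. Spatial ranks are known not to be distribution-free. This is a main reason for the interest in ranks based on optimal transport [Chernozhukov, Galichon, Hallin and Henry (2017); Hallin, del Barrio, Cuesta-Albertos and Matrán (2021); see also Hallin and Konen (2024)]. For coordinatewise ranks the dependence on $P$ is understood: their law is the copula, which leaves the margins free [Sklar (1959)]. We know of no corresponding description for spatial ranks.

Let $h$ be a norm on $\mathbb R^d$. Fix a Borel map $H$ with $H(z)\in\partial h(z)$, $H(-z)=-H(z)$ and $H(az)=H(z)$ for $a>0$; the shortest subgradient is one choice. The M-distribution function of a Borel probability measure $P$ is

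$$F_P(s):=\int H(s-x)\,P(dx).$$

It is a subgradient of $f_P(s):=\int(h(s-x)-h(x))P(dx)$. The Euclidean norm gives $H(z)=z/|z|$, $H(0)=0$, and the spatial distribution function.

DEFINITION 1.1. Let $X$ have law $P$. The law $\nu_P$ of $F_P(X)$ is the *rank law* of $P$. A law is of the *same type* as $P$ if it is the law of $aX+b$ for some scalar $a>0$ and some $b\in\mathbb R^d$.

The measure $\nu_P$ appears in Section 4.1 of [K], where it replaces the uniform law in the definition of L-parameters. It records which ranks occur, but not where they occur. Laws of the same type have the same rank law. Our main result is the converse, for strictly convex norms and laws $P$ that are not concentrated on a line and satisfy

$$P\{x:|x|>r\}=o(r^{-1/2})\quad\text{as }r\to\infty. \tag{1.1}$$

This condition follows from a finite moment of order $1/2$, so it allows Cauchy tails.

The mechanism is easiest to see for integrable vectors. Let $X$ and $Y$ have laws $P$ and $Q$, and let primes denote an independent copy of the pair. Then

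$$\mathbb E\langle F_Q(Y),X\rangle=\tfrac12\mathbb E\langle H(Y-Y'),X-X'\rangle\le\tfrac12\mathbb E\,h(X-X')=\mathbb E\langle F_P(X),X\rangle .$$

If $X$ and $Y$ have the same ranks, equality holds. For a strictly convex norm, $Y-Y'$ must then point in the direction of $X-X'$. On the line this says only that the two variables are in the same order. In the plane it makes all corresponding triangles similar.

Several ingredients are familiar. Spatial ranks are the gradient of the Gini mean difference [see Oja (2010)]. The principle that an extremal function is determined by a few of its averages was used by Chow (1961) and by Fishburn, Lagarias, Reeds and Shepp (1990). That all pairwise directions determine a noncollinear configuration is the simplest case of parallel rigidity [Whiteley (1996)]. Our problem also resembles that of moment measures [Cordero-Erausquin and Klartag (2015)], where a measure is pushed forward by the gradient of its own potential.

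Section 2 states the rigidity theorem, its continuous version and the sharpness of the exponent in (1.1). Section 3 treats all norms, and then all square integrable kernels. Section 4 gives statistical consequences. The proofs are in the Appendix.

**2. Rank laws for strictly convex norms.** A norm is *strictly convex* if its unit sphere contains no segment.

THEOREM 2.1. *Let $h$ be strictly convex. Suppose that $P$ is not concentrated on a line and satisfies (1.1). For any Borel probability measure $Q$ on $\mathbb R^d$, the following are equivalent:*

(i) *$Q$ is of the same type as $P$;*

(ii) *$\nu_P=\nu_Q$;*

(iii) *$\int\varphi\,d\nu_P\le\int\varphi\,d\nu_Q$ for all convex $\varphi:\mathbb R^d\to\mathbb R$.*

Nothing is assumed about $Q$, and $P$ may be singular or have atoms. Part (iii) says that no other rank law is more dispersed than $\nu_P$.

On the line, the quantile–quantile map $F_Q^{-1}\circ F_P$ carries any continuous $P$ to $Q$. By Theorem 2.1, a rank-preserving map can carry $P$ to $Q$ only if the two laws differ by location and scale.

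The inverse of the transform $P\mapsto\nu_P$ is also continuous.

THEOREM 2.2. *Let $h$ and $P$ be as in Theorem 2.1, and let $Y_n$ have arbitrary laws $Q_n$. If $\nu_{Q_n}\to\nu_P$ weakly, then there are $a_n>0$ and $b_n\in\mathbb R^d$ such that the laws of $a_nY_n+b_n$ converge weakly to $P$. The converse holds if, in addition, $P$ is nonatomic and $h$ is differentiable off the origin.*

Thus convergence of types to such a $P$ can be checked without finding the normalizing constants.

Ranks are bounded and are defined without moments, so one might expect (1.1) to be an artifact of the proof. It is not.

THEOREM 2.3. *There exist a strictly convex norm on $\mathbb R^2$, continuously differentiable off the origin, and laws $P$ and $Q$ of different types with $\nu_P=\nu_Q$. Neither law is concentrated on a line, and both have finite moments of every positive order less than $1/2$.*

REMARKS. The norm in Theorem 2.3 is constructed for the purpose. We have not decided whether (1.1) can be dropped for the Euclidean norm.

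The equivalence of (i) and (ii) also holds for spatial ranks in a separable Hilbert space; see the end of the proof of Theorem 2.1.

**3. General norms and general kernels.**

3.1. *Norms.* The Euclidean norm retains everything except location and scale, while the $\ell_1$ norm retains only the copula. Both facts are cases of one classification.

Call a decomposition $\mathbb R^d=E_1\oplus\dots\oplus E_m$ into nonzero subspaces *additive* if

$$h(z_1+\dots+z_m)=h(z_1)+\dots+h(z_m)\quad\text{for all }z_j\in E_j.$$

The $E_j$ are L-summands in the sense of Alfsen and Effros (1972). Fix an additive decomposition with the largest possible $m$. Let $\mathscr G_h$ be the group of maps

$$T(z_1+\dots+z_m)=T_1(z_1)+\dots+T_m(z_m),\qquad T_j:E_j\to E_j,$$

where $T_j$ is an increasing homeomorphism if $\dim E_j=1$, and $T_j(z)=a_jz+b_j$ with $a_j>0$ if $\dim E_j\ge2$.

THEOREM 3.1. *Let $h$ be any norm. Let $P$ and $Q$ be absolutely continuous with support $\mathbb R^d$, and let $P$ satisfy (1.1). Then $\nu_P=\nu_Q$ if and only if $Q=P\circ T^{-1}$ for some $T\in\mathscr G_h$.*

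For these laws, ranks lose only finitely many parameters unless the norm has a one-dimensional summand.

EXAMPLE 3.2. For $d=1$ the group consists of all increasing homeomorphisms, as the probability integral transform requires. For the $\ell_1$ norm it consists of the coordinatewise increasing homeomorphisms, and $\nu_P$ is the rescaled copula.

Now take $h(z)=|z^{(1)}|+|z^{(2)}|+|z^{(1)}+z^{(2)}|$ on $\mathbb R^2$. Its unit ball is a hexagon, whereas $m=2$ would require a parallelogram. Let $U_1,U_2,U_3$ be the probability integral transforms of $X^{(1)}$, $X^{(2)}$ and $X^{(1)}+X^{(2)}$. Among the laws of Theorem 3.1, the law of $(U_1+U_3,U_2+U_3)$ therefore determines $P$ up to a shift and one scale factor.

3.2. *Kernels.* The theory in [K] allows general convex kernels $f(s,x)$. Could a different kernel restore the probability integral transform? We answer this without using convexity.

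Let $(\mathbf X,\mathscr A,\mu)$ be a probability space and let $K\in L_2(\mu\otimes\mu;\mathbb R^d)$. Let $\mathscr P$ be the set of laws with a $\mu$-density between $1/2$ and $2$. In this subsection,

$$F_P(s):=\int K(s,x)\,P(dx).$$

Call a measurable $\varepsilon:\mathbf X^2\to\{-1,1\}$ an *order sign* if $\varepsilon(x,y)=-\varepsilon(y,x)$ a.e. and the cyclic triples, those with $\varepsilon(x,y)=\varepsilon(y,z)=\varepsilon(z,x)$, form a null set. An order sign orders almost every finite sample linearly.

THEOREM 3.3. *With $X$ of law $P$, the following are equivalent:*

(i) *the law of $F_P(X)$ is the same for all $P\in\mathscr P$;*

(ii) *its mean and covariance are the same for all $P\in\mathscr P$;*

(iii) *either $K$ is a.e. constant, or $K=b+\varepsilon v$ a.e. for some $b,v\in\mathbb R^d$ and some order sign $\varepsilon$.*

*In the last case $F_P(X)$ is uniform on the segment $[b-v,b+v]$.*

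Thus the only nontrivial distribution-free ranks of this form are univariate ranks placed on a segment.

**4. Statistical applications.**

4.1. *Recovering a sample from its ranks.* The ranks of a sample $x_1,\dots,x_n$ are

$$R_i:=n^{-1}\sum_jH(x_i-x_j).$$

Let $h^*$ be the dual norm. Let $C_n$ be the set of all vectors $(n^{-1}\sum_jA_{ij})_{i\le n}$ with $A_{ij}=-A_{ji}$ and $h^*(A_{ij})\le1$. It is a convex body in $V:=\{(t_i)\in(\mathbb R^d)^n:\sum t_i=0\}$.

COROLLARY 4.1. *Let $h$ be strictly convex, and let $x_1,\dots,x_n$ not lie on a line.*

(i) *A sample $y_1,\dots,y_n$ has the ranks $R_1,\dots,R_n$ if and only if $y_i=ax_i+b$ for all $i$, with some $a>0$ and $b$.*

(ii) *The convex program*

$$\text{maximize }\sum_i\langle R_i,z_i\rangle\quad\text{subject to}\quad\sum_{i<j}h(z_i-z_j)\le1$$

*has a solution, and every solution has the form $z_i=ax_i+b$ with $a>0$.*

(iii) *If $h$ is also differentiable off the origin, the rank vectors of noncollinear samples without ties form a relatively open subset of the boundary of $C_n$.*

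For $d=1$, $C_n$ is the permutohedron, and the rank vectors of samples without ties are its $n!$ vertices. For $d\ge2$ they fill part of a hypersurface, and the data are its normal.

By (i), spatial ranks are a maximal invariant for translations and dilations of noncollinear samples. Every statistic invariant under this group is a function of them. For instance, Hotelling's two-sample statistic can be computed exactly from the pooled spatial ranks and the group labels.

4.2. *Stability.* For bounded data the recovery is Lipschitz, with a constant that does not involve the dimension or the sample size. Write $\|Z\|:=(\mathbb E|Z|^2)^{1/2}$.

THEOREM 4.2. *Let $h$ be the Euclidean norm. Let $X$ and $Y$ be centered random vectors on one probability space, with laws $P$ and $Q$, such that $\|X\|=\|Y\|=1$ and $|X|,|Y|\le M$. Let $1-\kappa<1$ be the largest eigenvalue of the covariance of $X$. Then*

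$$\|X-Y\|\le\frac{32M^3}{\kappa}\,\|F_P(X)-F_Q(Y)\|.$$

Taking the uniform law on $\{1,\dots,n\}$ as the probability space gives the statement for samples.

4.3. *Symmetry.* Section 4.2 of [K] tests spherical symmetry about an unknown center. Passing to the rank law removes the center from this hypothesis.

COROLLARY 4.3. *Let $h$ be the Euclidean norm, let $P$ be as in Theorem 2.1, and let $c$ be its spatial median. For an orthogonal map $O$, the law $\nu_P$ is invariant under $O$ if and only if $P$ is invariant under $x\mapsto c+O(x-c)$. In particular, $P$ is spherically symmetric about some point if and only if $\nu_P$ is spherically symmetric about the origin.*

## APPENDIX

**Notation and standard facts.** Random vectors are defined on a probability space $\Omega$. Independent copies are realized on $\Omega\times\Omega$, so that $X'=X(\omega')$. We write [Ro] for Rockafellar (1970).

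(F1) We have $p\in\partial h(z)$ if and only if $h^*(p)\le1$ and $\langle p,z\rangle=h(z)$. If $h$ is strictly convex, two nonzero vectors with a common subgradient are therefore positive multiples of each other.

(F2) A finite convex function on $\mathbb R^d$ is differentiable a.e. Every selection of its subdifferential is continuous at the points of differentiability. The subdifferential at $z$ is the closed convex hull of the limits of gradients at points tending to $z$ ([Ro], Theorems 24.5, 25.5 and 25.6).

(F3) The unit ball of $h$ is the closed convex hull of its exposed points ([Ro], Theorem 18.7). If $v$ is exposed, there is $p\in\partial h(v)$ such that $\langle p,y\rangle=h(y)$ holds only for $y\in[0,\infty)v$.

(F4) If $\nu$ and $\tilde\nu$ have bounded supports and $\int\varphi\,d\nu\le\int\varphi\,d\tilde\nu$ for all convex $\varphi$, there are random vectors $U$ and $\tilde U$ with these laws and $\mathbb E(\tilde U\mid U)=U$ [Strassen (1965)].

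**Two lemmas.** For a pair $(X,Y)$ with marginal laws $P$ and $Q$, define

$$G(X,Y):=h(X-X')-\langle H(Y-Y'),X-X'\rangle\ \ge0.$$

LEMMA A.1. *Let $h$ be any norm. Put $\chi:=\mathbf I\{h(X)\le r\}$ and*

$$\delta:=\mathbb E\,h^*\big(\mathbb E(F_P(X)-F_Q(Y)\mid X)\big),\qquad \gamma_P(r):=\mathbb E[\chi h(X)]\;\mathbb E[1-\chi].$$

*Then*

$$\mathbb E[\chi\chi'G(X,Y)]\le2r\delta+4\gamma_P(r).$$

*Under (1.1), $\gamma_P(r)\to0$ as $r\to\infty$. If also $\delta=0$, then $G(X,Y)=0$ a.s.*

PROOF. Let $D:=H(X-X')-H(Y-Y')$. Then $G(X,Y)=\langle D,X-X'\rangle$ and $h^*(D)\le2$. Exchanging the two copies changes the sign of $D$, so

$$\mathbb E[\chi\chi'G]=2\mathbb E[\chi\chi'\langle D,X\rangle]=2\mathbb E[\chi\langle D,X\rangle]-2\mathbb E[\chi(1-\chi')\langle D,X\rangle].$$

Since $\mathbb E(D\mid X,Y)=F_P(X)-F_Q(Y)$, the first term is at most $2r\delta$. By independence, the second is at most $4\gamma_P(r)$ in absolute value.

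Under (1.1), $\mathbb E[1-\chi]=o(r^{-1/2})$ and

$$\mathbb E[\chi h(X)]\le\int_0^r\Pr\{h(X)>u\}\,du=o(r^{1/2}).$$

The last assertion follows by monotone convergence. □

LEMMA A.2. *Let $h$ be strictly convex, and let the law of $X$ not be concentrated on a line. If $G(X,Y_n)\to0$ a.s., then $a_nY_n+b_n\to X$ a.s. for some constants $a_n>0$ and $b_n$. If $G(X,Y)=0$ a.s., then $aY+b=X$ a.s. for some $a>0$ and $b$.*

PROOF. Call a pair $(\omega,\omega')$ *good* if $G(X,Y_n)\to0$ there. Consider a good pair with $X\ne X'$. Since $H(0)=0$, we have $Y_n\ne Y_n'$ for large $n$. Let $(p,v)$ be a limit point of

$$\Big(H(Y_n-Y_n'),\ \frac{Y_n-Y_n'}{h(Y_n-Y_n')}\Big).$$

By (F1), $p$ is a subgradient at both $v$ and $X-X'$. Hence

$$\frac{Y_n-Y_n'}{h(Y_n-Y_n')}\to\frac{X-X'}{h(X-X')}. \tag{A.1}$$

Three independent copies of $X$ are noncollinear with positive probability. By Fubini's theorem we can choose $\omega_1,\omega_2,\omega_3$ such that the points $x_i:=X(\omega_i)$ are noncollinear, the pairs $(\omega_i,\omega_j)$ are good, and $(\omega,\omega_i)$ is good for almost all $\omega$.

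For large $n$, choose $a_n>0$ and $b_n$ so that $Z_n:=a_nY_n+b_n$ satisfies

$$Z_n(\omega_1)=x_1,\qquad h(Z_n(\omega_2)-x_1)=h(x_2-x_1).$$

By (A.1), $Z_n(\omega_2)\to x_2$.

Suppose that $Z_n(\omega_i)\to x_i$ and $Z_n(\omega_j)\to x_j$, where $i\ne j$. Let $(\omega,\omega_i)$ and $(\omega,\omega_j)$ be good, and let $x:=X(\omega)$ lie off the line through $x_i$ and $x_j$. By (A.1) we can write

$$Z_n(\omega)=Z_n(\omega_i)+\alpha_nu_n=Z_n(\omega_j)+\beta_nv_n,\qquad u_n\to x-x_i,\quad v_n\to x-x_j.$$

The two limits are linearly independent, and $\alpha_nu_n-\beta_nv_n$ tends to their difference. Thus $\alpha_n,\beta_n\to1$, and $Z_n(\omega)\to x$.

Apply this first to $\omega_3$. It then applies to almost every $\omega$, because no point lies on all three side lines of a triangle. If $Y_n=Y$ for all $n$, the constants do not depend on $n$, which gives the second assertion. □

**Proofs of the main results.**

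PROOF OF THEOREM 2.1. Only (iii) ⇒ (i) needs proof. Take $(U,\tilde U)$ from (F4), with laws $\nu_P$ and $\nu_Q$. Given this pair, draw $X$ from $P$ conditioned on $F_P=U$. Independently, draw $Y$ from $Q$ conditioned on $F_Q=\tilde U$.

Then $X$ and $Y$ have laws $P$ and $Q$, with $F_P(X)=U$ and $F_Q(Y)=\tilde U$. Moreover, $X$ and $\tilde U$ are conditionally independent given $U$, so $\mathbb E(\tilde U\mid X)=U$. Thus $\delta=0$, and Lemmas A.1 and A.2 give (i).

In a separable Hilbert space, assume (ii) and take $\tilde U=U$. Finite dimension was used in the lemmas only for (A.1). This now follows from

$$G(X,Y)=|X-X'|\big(1-\langle H(X-X'),H(Y-Y')\rangle\big).\qquad\square$$

PROOF OF THEOREM 2.2. All rank laws are supported in the compact set $\{h^*\le1\}$. Hence we can couple $U\sim\nu_P$ and $U_n\sim\nu_{Q_n}$ so that $\mathbb E\,h^*(U-U_n)\to0$. As above, construct $X$ and $Y_n$ with $F_P(X)=U$ and $F_{Q_n}(Y_n)=U_n$. For $r\ge r_0$, Lemma A.1 gives

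$$\limsup_n\mathbb E\big[G(X,Y_n)\mathbf I\{h(X)\le r_0,\ h(X')\le r_0\}\big]\le4\gamma_P(r).$$

Let $r\to\infty$. Since $r_0$ is arbitrary, $G(X,Y_n)\to0$ in probability.

Let $\rho_n$ be the Prokhorov distance from $P$ to the set of laws of the same type as $Q_n$. Every subsequence has a further subsequence along which $G(X,Y_n)\to0$ a.s. Along it, $\rho_n\to0$ by Lemma A.2. Therefore $\rho_n\to0$.

For the converse, invariance and Skorokhod's representation allow us to assume $Y_n\to X$ a.s. Since $X\ne X'$ a.s., (F2) gives $H(Y_n-Y_n')\to H(X-X')$ a.s. By bounded convergence, $F_{Q_n}(Y_n)\to F_P(X)$ in $L_1$. □

PROOF OF THEOREM 2.3. We place atoms on the coordinate axes so that different pairs of radii see different parts of the unit sphere. We then choose the norm so that equality of ranks becomes the conservation law of a flow on $\mathbb Z$.

*Step 1: radii and masses.* Choose integers $\ell_n\in[n^4,(n+1)^4)$, $n\ge1$, such that the differences $\ell_n-\ell_{n'}$, $n\ne n'$, are all distinct. This can be done successively: at step $n$, fewer than $n^3$ values are forbidden and more than $4n^3$ are available.

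Let $n(k)$ be the position of $k$ in the list $0,1,-1,2,-2,\dots$, so that $|n(k+1)-n(k)|\le2$. Put

$$r_k:=\exp(2\ell_{n(k)}),\qquad p_k:=C\exp\big(-\ell_{n(k)}+n(k)^{7/2}\big),$$

with $C$ such that $\sum_kp_k=1$. Then $\sum_kp_kr_k^\alpha<\infty$ for every $\alpha<1/2$.

*Step 2: a flow.* An *edge* is a pair $e=\{i,j\}$ with $i$ even and $j$ odd. Call it *short* if $|i-j|=1$ and *long* otherwise. Define

$$c_e:=\frac{r_i^{-1}+r_j^{-1}}{p_ip_j}.$$

For a short edge,

$$c_e\le2C^{-2}\exp\big(|\ell_{n(i)}-\ell_{n(j)}|-n(i)^{7/2}\big),\qquad|\ell_{n(i)}-\ell_{n(j)}|=O(n(i)^3).$$

So $c_e$ is summable over the short edges.

Give the long edges weights $\phi_e>0$ with $\sum\phi_e(1+c_e)\le1/2$. Give $\{k,k+1\}$ the weight in $[1/2,1]$ for which the edges with $\min e\le k<\max e$ have total weight one. Comparing these totals at $k-1$ and $k$, we obtain

$$\sum_{l:\ l-k\text{ odd}}\operatorname{sign}(l-k)\,\phi_{\{k,l\}}=0\quad\text{for every }k. \tag{A.2}$$

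Also, $\sum_e\phi_ec_e<\infty$.

*Step 3: the norm.* Fix a strictly increasing sequence $(u_k)_{k\in\mathbb Z}$ in $(0,1)$. For $0\le\theta\le1$, even $i$ and odd $j$, put

$$r_k(\theta):=r_k\exp(\theta u_k),\qquad\sigma_{ij}(\theta):=r_j(\theta)/r_i(\theta).$$

Let $I_{ij}$ be the open interval with endpoints $\sigma_{ij}(0)$ and $\sigma_{ij}(1)$. The numbers $\log\sigma_{ij}(0)$ are distinct even integers, and $|u_j-u_i|<1$. Hence these intervals are disjoint.

On each $I_{ij}$ choose a positive function $g$ with

$$\int_{I_{ij}}g(v)\,dv=\frac{\phi_{\{i,j\}}}{p_ip_jr_j(1/2)},\qquad\int_{I_{ij}}vg(v)\,dv=\frac{\phi_{\{i,j\}}}{p_ip_jr_i(1/2)}. \tag{A.3}$$

This is possible because the prescribed mean, $\sigma_{ij}(1/2)$, lies in $I_{ij}$. Elsewhere on $(0,\infty)$ let $g(v):=\exp(-v)$. Then $\int(1+v)g(v)\,dv\le2+\sum_e\phi_ec_e<\infty$, so

$$h(z):=\int_0^\infty\max\big(v|z^{(1)}|,|z^{(2)}|\big)g(v)\,dv$$

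is a norm. At $z\ne0$, with $\sigma:=|z^{(2)}|/|z^{(1)}|\in[0,\infty]$, its gradient is

$$H(z)=\Big(\operatorname{sign}z^{(1)}\int_\sigma^\infty vg(v)\,dv,\ \ \operatorname{sign}z^{(2)}\int_0^\sigma g(v)\,dv\Big).$$

The gradient is continuous off the origin and takes different values on different rays. Thus $h$ is strictly convex.

*Step 4: the two laws.* Let $P_\theta$ give mass $p_k/2$ to each of $(\pm r_k(\theta),0)$ for even $k$, and to each of $(0,\pm r_k(\theta))$ for odd $k$. Set $P:=P_0$ and $Q:=P_1$. Both have the required moments.

By symmetry, the rank of an atom is parallel to its axis. The contribution from atoms on the same axis depends only on the order of the radii, which does not change with $\theta$.

For even $i$, the remaining contribution to the rank of $(r_i(\theta),0)$ is $\sum_jp_j\int_{\sigma_{ij}(\theta)}^\infty vg(v)\,dv$. The slope $\sigma_{ij}$ increases with $\theta$ exactly when $j>i$. By (A.3) and (A.2), the change from $\theta=0$ to $\theta=1$ is

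$$-\frac1{p_ir_i(1/2)}\sum_{j\text{ odd}}\operatorname{sign}(j-i)\,\phi_{\{i,j\}}=0.$$

For odd $j$, the corresponding contribution is $\sum_ip_i\int_0^{\sigma_{ij}(\theta)}g(v)\,dv$, and its change is

$$\frac1{p_jr_j(1/2)}\sum_{i\text{ even}}\operatorname{sign}(j-i)\,\phi_{\{i,j\}}=0.$$

Corresponding atoms thus have equal masses and equal ranks, so $\nu_P=\nu_Q$.

Suppose that $x\mapsto ax+b$, $a>0$, carries $P$ to $Q$. Both laws have the origin as their unique center of symmetry, so $b=0$. The radii form increasing sequences in the same order, so $a=\exp(u_k)$ for every $k$. This is impossible. □

PROOF OF THEOREM 3.1. Let $T\in\mathscr G_h$. The vector $T(x)-T(x')$ is obtained by multiplying the components of $x-x'$ in the spaces $E_j$ by positive numbers. By additivity, this preserves differentiability of $h$ and the value of its gradient. Since $X-X'$ is absolutely continuous, $H(T(X)-T(X'))=H(X-X')$ a.s. Hence $X$ and $T(X)$ have the same ranks.

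Conversely, assume $\nu_P=\nu_Q$.

*Step 1: the quantile–quantile map.* Since $P$ is absolutely continuous, $f_P$ is continuously differentiable with gradient $F_P$. For $s\ne s'$, the function

$$x\mapsto h(s-x)+h(s'-x)-h(s+s'-2x)$$

is continuous, nonnegative, and positive at $(s+s')/2$. As $P$ has full support, $f_P$ is strictly convex. So $F_P$ is injective, and it is an open map by invariance of domain.

Dominated convergence gives $f_P(s)/h(s)\to1$ as $|s|\to\infty$. Hence $f_P(s)-\langle s,t\rangle$ attains its minimum whenever $h^*(t)<1$. It follows that $F_P$ is a homeomorphism onto $\{h^*<1\}$. The same holds for $F_Q$. Thus $T:=F_Q^{-1}\circ F_P$ is a homeomorphism of $\mathbb R^d$, and $Y:=T(X)$ has law $Q$.

*Step 2: invariant directions.* Lemma A.1 gives $G(X,Y)=0$ a.s., which means $H(Y-Y')\in\partial h(X-X')$. This subdifferential is a.s. a singleton. Therefore

$$\langle p,T(x)-T(x')\rangle=h(T(x)-T(x')) \tag{A.4}$$

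holds with $p=H(x-x')$ on a dense set of pairs $(x,x')$. By (F2) and continuity of $T$, it holds at every pair for which $h$ is differentiable at $x-x'$. Taking limits and convex combinations, again by (F2), we get (A.4) for all $x,x'$ and all $p\in\partial h(x-x')$.

Let $v$ be an exposed point of the unit ball. By (F3),

$$T(x+tv)-T(x)\in[0,\infty)v\quad\text{for all }x\text{ and all }t>0.$$

The convolution $\tilde T$ of $T$ with a smooth, compactly supported probability density has the same property. So, for each $x$, every exposed point is an eigenvector of the derivative $A$ of $\tilde T$ at $x$, with a nonnegative eigenvalue.

*Step 3: the derivative.* By additivity, every exposed point belongs to some $E_j$. By (F3), those in $E_j$ span $E_j$. Hence $E_j$ is the direct sum of the eigenspaces $E_{j,\lambda}$ of $A$ in it.

Define a norm by $\tilde h(z):=\sum_{j,\lambda}h(z_{j,\lambda})$, where the $z_{j,\lambda}$ are the components of $z$. Then $\tilde h\ge h$. Also $\tilde h=1$ at all exposed points, so $\tilde h\le h$ by (F3). The refined decomposition is therefore additive. Since $m$ is maximal, $A$ acts on $E_j$ as a scalar $\lambda_j(x)\ge0$.

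*Step 4: integration.* The $j$th component of $\tilde T$ thus depends only on $x_j$. Suppose that $\dim E_j\ge2$, and use linear coordinates in $E_j$. For each $k$, choose $l\ne k$. Then

$$\partial_k\lambda_j=\partial_k\partial_l\tilde T^{(l)}=\partial_l\partial_k\tilde T^{(l)}=0,$$

so $\lambda_j$ is constant. As the convolution kernel shrinks, $\tilde T\to T$ locally uniformly. Thus $T$ has the asserted form, with $a_j\ge0$ and with nondecreasing one-dimensional components. Since $T$ is a homeomorphism, $T\in\mathscr G_h$. □

PROOF OF THEOREM 3.3. Clearly (i) implies (ii). Assume (ii), and subtract the common mean from $K$.

We use a standard completeness argument. Suppose that $\Psi\in L_1(\mu^{\otimes q})$ is symmetric and $\int\Psi\,dP^{\otimes q}=0$ for all $P\in\mathscr P$. By homogeneity, the polynomial $g\mapsto\int\Psi g^{\otimes q}d\mu^{\otimes q}$ vanishes on a neighborhood of $1$ in $L_\infty$. So it vanishes identically, and polarization gives $\Psi=0$ a.e.

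With $q=2$, the condition on the mean gives $K(x,y)=-K(y,x)$ a.e. Fix $u\in\mathbb R^d$, put $k:=\langle u,K\rangle$, and let $c/3$ be the common variance of $\langle u,F_P(X)\rangle$. With $q=3$ we get

$$k(x,y)k(x,z)+k(y,x)k(y,z)+k(z,x)k(z,y)=c\quad\text{a.e.} \tag{A.5}$$

For almost every $z$, the function $\psi:=k(\cdot,z)$ therefore satisfies

$$k(x,y)\big(\psi(x)-\psi(y)\big)=c-\psi(x)\psi(y)\quad\text{a.e.}$$

Suppose that $\psi^2\ne c$ on a set of positive measure. Then there are $\eta>0$ and a bounded interval $J$, of length $L>0$, with $\pi:=\mu\{\psi\in J\}>0$ and $|c-st|\ge\eta$ for all $s,t\in J$.

Divide $J$ into $N$ equal parts. With probability at least $\pi^2/N$, the values $\psi(x)$ and $\psi(y)$ fall in the same part. On that event $|k(x,y)|\ge\eta N/L$. Hence $\int k^2\ge\eta^2\pi^2N/L^2$ for every $N$, a contradiction.

Thus $\langle u,K\rangle^2$ is a.e. constant for each $u$, and so is the matrix $KK^{\mathsf T}$. Either $K=0$ a.e., or $K=\varepsilon v$ a.e. with $v\ne0$ and $\varepsilon=\pm1$. In the second case (A.5) holds with $k=\varepsilon$ and $c=1$. Its left side is $-3$ on cyclic triples, so $\varepsilon$ is an order sign. This proves (iii).

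Finally, assume (iii) with nonconstant $K$, and let $U:=P\{x:\varepsilon(X,x)=1\}$. Then $\mathbb EU^q$ is the probability that the first of $q+1$ independent observations is the largest, which is $1/(q+1)$. So $U$ is uniform on $[0,1]$, and $F_P(X)=b+(2U-1)v$. □

PROOF OF COROLLARY 4.1. Part (i) follows from Lemmas A.1 and A.2, with the uniform law on $\Omega=\{1,\dots,n\}$.

For (ii), note that

$$\sum_i\langle R_i,z_i\rangle=\frac1n\sum_{i<j}\langle H(x_i-x_j),z_i-z_j\rangle\le\frac1n\sum_{i<j}h(z_i-z_j), \tag{A.6}$$

with equality at positive multiples of $x$. So the maximum is $1/n$. Any solution $z$ is nonconstant and satisfies $G(z,x)=0$.

By (F1), $x_i-x_j$ is a positive multiple of $z_i-z_j$ whenever $z_i\ne z_j$. These pairs form a connected graph on $\{1,\dots,n\}$, so collinearity of $z$ would imply that of $x$. Hence Lemma A.2 applies to the pair $(z,x)$.

For (iii), the linear map defining $C_n$ is onto $V$, as the choice $A_{ij}=t_i-t_j$ shows. So $C_n$ has interior in $V$. Its support function is the right side of (A.6), and equality at $z=x$ places $(R_i)$ on its boundary.

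The noncollinear samples without ties, normalized by $\sum x_i=0$ and $\sum|x_i|^2=1$, form an open subset of the unit sphere of $V$. The rank map sends this set continuously and injectively into $\partial C_n$, a manifold of the same dimension. Its image is open by invariance of domain. □

PROOF OF THEOREM 4.2. Put $\xi:=X-X'$, $\eta:=Y-Y'$, $\Gamma:=|\xi||\eta|-\langle\xi,\eta\rangle$ and $c:=\mathbb E\langle X,Y\rangle$. For nonzero $\xi$ and $\eta$,

$$\langle H(\xi)-H(\eta),\xi-\eta\rangle=(|\xi|^{-1}+|\eta|^{-1})\Gamma\ge\Gamma/M.$$

The lower bound also holds if either vector vanishes. By symmetrization and the Cauchy–Schwarz inequality,

$$\|F_P(X)-F_Q(Y)\|\,\|X-Y\|\ge\frac{\mathbb E\Gamma}{2M}. \tag{A.7}$$

We use exterior products, with

$$\langle a\wedge b,u\wedge v\rangle=\langle a,u\rangle\langle b,v\rangle-\langle a,v\rangle\langle b,u\rangle.$$

Let $Z:=Y-cX$, so that $\mathbb E\langle X,Z\rangle=0$ and $\|Z\|^2=1-c^2$. We have

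$$\xi\wedge\eta=(X\wedge Z+X'\wedge Z')-(X\wedge Z'+X'\wedge Z).$$

The second bracket has conditional mean zero given either copy, so the two brackets are orthogonal in $L_2$. Moreover,

$$\mathbb E\langle X\wedge Z',X'\wedge Z\rangle=\sum_{k,l}\big(\mathbb EX^{(k)}Z^{(l)}\big)^2-\big(\mathbb E\langle X,Z\rangle\big)^2\ge0.$$

Therefore

$$\mathbb E|\xi\wedge\eta|^2\ge2\mathbb E|X\wedge Z'|^2\ge2\kappa(1-c^2).$$

On the other hand, $|\xi\wedge\eta|^2=\Gamma(|\xi||\eta|+\langle\xi,\eta\rangle)\le8M^2\Gamma$. For $c\ge-1/2$ this gives

$$\mathbb E\Gamma\ge\frac{\kappa(1-c)}{8M^2}=\frac{\kappa\|X-Y\|^2}{16M^2}.$$

For $c<-1/2$ the same bound holds, because $\mathbb E\Gamma\ge-2\mathbb E\langle\xi,\eta\rangle=-4c>2$, while $\kappa\le1\le M$. Substituting in (A.7) completes the proof. □

PROOF OF COROLLARY 4.3. The rank law of $OX$ is $\nu_P\circ O^{-1}$, which proves sufficiency.

If this law equals $\nu_P$, Theorem 2.1 shows that $OX$ has the law of $aX+b$. The spatial median is unique ([K], Proposition 2.6) and equivariant, so $Oc=ac+b$. Hence $O(X-c)$ has the law of $a(X-c)$. In particular, $|X-c|$ and $a|X-c|$ have the same law. Since $X$ is not constant, $a=1$. □
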